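# Database Reconstruction via Kernel Mean Embeddings: A Computational Converse to the Representer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel mean embedding is normally stored as a weighted set of data points. We show that, for general kernels, no efficient algorithm can remove the data from this representation. If one-way functions exist, every efficiently computable kernel has an almost isometric encoding with the following property. By evaluating any efficiently produced approximation of the embedding, an attacker who knows the population recovers either a weighted set of actual database records that is essentially as accurate, or a prescribed polynomial number of records. This holds for every release format and every polynomial database size, although an exponential-time curator could be differentially private. For efficiently samplable populations, one-way functions are also necessary for such forced disclosure.

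We then determine how many rows have to be given up. If $M\ge1$ of the $N$ rows may be published, even rows chosen by the curator, the best pointwise error that efficient private mechanisms can guarantee for all kernels is $\Theta(1/M+1/\sqrt N)$. Thus on the order of $\sqrt N$ public rows are necessary and sufficient for the non-private rate.

## 1. Introduction

We study what a database release has to give away if it is to be useful and computable in reasonable time. Balog et al. (2018) proposed releasing the kernel mean embedding (KME) of a database under differential privacy, so that third parties can later estimate statistics of their choice. The attraction of this proposal is its generality: the rows may be of any type on which a kernel can be evaluated.

Their algorithms need more than the kernel, however. One needs non-private points that cover the data, and it reaches the non-private rate when a fixed proportion of the database is published. The other needs random features. Private kernel learning relies on similar extra inputs (Chaudhuri et al., 2011; Jain & Thakurta, 2013). The reason is the representer theorem. Kernel methods return weighted sums of the functions $k(x_n,\cdot)$, and writing down such a sum discloses the $x_n$.

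There is no statistical obstacle to hiding these points. Adding a Gaussian process sample path privatises the KME of every bounded kernel (Hall et al., 2013), but the result is an exponentially large object. One might hope that pseudorandomness, or some other compact representation, would give an efficient version that needs only the kernel. We show that this is impossible, and we determine the price of working around it.

Our contributions are:

1. **A converse to the representer theorem.** Assuming one-way functions, every efficient kernel can be encoded so that any efficient release contains a reduced set of the database. The records in this set can be recovered exactly, using only evaluations of the release (Sections 3 and 4).
2. **Matching bounds on the number of rows that must be disclosed.** Pointwise error $\alpha$ costs $\Theta(1/\alpha)$ rows, and RKHS error $\beta$ costs $\Theta(1/\beta^2)$ rows. The upper bounds come from a short correction to the first algorithm of Balog et al. (Section 5).
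3. **Necessity of the assumption.** Without one-way functions, no efficiently samplable population forces disclosure (Section 6).

All proofs are in Appendix A.

## 2. Background

Throughout, $\lambda$ is a size parameter and *polynomial* means polynomial in $\lambda$. Curators and cryptographic adversaries are *efficient* if they are randomised circuits of polynomial size. One-way functions are understood to be secure against such circuits. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Probabilities and Gaussian variables are sampled to exponential precision, and we ignore the resulting errors.

### 2.1. Differential Privacy

We allow the curator to give up some rows, and to choose them after seeing the data.

**Definition 1.** Suppose a mechanism maps a database $D$ of $N$ rows to a release $g_D$ and a set $V_D\subseteq\{1,\dots,N\}$ of at most $M$ indices. It is *$(\varepsilon,\delta)$-private with $M$ published rows* if, for every $n$, all $D,D'$ differing only in row $n$, and every set $E$ of releases,
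$$\mathbb P[g_D\in E,\ n\notin V_D]\le e^{\varepsilon}\,\mathbb P[g_{D'}\in E]+\delta .$$

For $M=0$ this is differential privacy. The definition also covers a fixed public subset. For $\varepsilon<1$, a vector with Euclidean sensitivity $\Delta$ is made private by Gaussian noise of variance greater than $2\Delta^2\ln(1.25/\delta)/\varepsilon^2$ per coordinate (Dwork & Roth, 2014).

### 2.2. Kernels, Mean Embeddings, and Reduced Sets

All kernels are positive semidefinite and satisfy $k(x,x)=1$. The KME of a distribution $P$ is $\mu_P=\mathbb E_{X\sim P}\,k(X,\cdot)$, an element of the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $k$.

A *reduced set* of error $a$ is a finite weighted set of points with $\|\mu_P-\sum_i w_ik(z_i,\cdot)\|_{\mathcal H}\le a$. We write $n_P(a)$ for the smallest size of such a set. The empirical KME of $m$ independent points has mean squared error at most $1/m$, so $n_P(m^{-1/2})\le m$.

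A kernel on $\mathcal X\subseteq\{0,1\}^d$, with $d$ polynomial, is *efficient* if its values are rational and computable in polynomial time. Rationality costs nothing: round the entries symmetrically to within $4^{-d}$, add $2^{-d}$ to the diagonal, and renormalise. The kernel and its domain may depend on a public random string $\sigma$. They need only be valid outside a set of $\sigma$ of negligible probability.

### 2.3. Cryptographic Tools

One-way functions imply pseudorandom generators (Håstad et al., 1999) and the following two tools.

**Commitments** (Naor, 1991). Using a public random string, one can commit to a message so that commitments to any two messages of equal length are computationally indistinguishable. For all but a negligible fraction of public strings, every commitment determines its message.

**Two-key functional encryption.** For any polynomial bounds on input length and circuit size, there are polynomial-time algorithms $\mathrm{Setup},\mathrm{Enc},\mathrm{Key}$ and a deterministic $\mathrm{Dec}$ with the following properties.

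- For $K\leftarrow\mathrm{Setup}$, we have $\mathrm{Dec}(\mathrm{Key}(K,C),\mathrm{Enc}(K,u))=C(u)$ except with negligible probability.
- Let an efficient adversary obtain encryptions of any polynomial number of inputs $u_n$. It then names circuits $(C_1,C_2)$ and $(C_1',C_2')$ with $C_i(u_n)=C'_i(u_n)$ for all $i,n$, and receives independently generated keys for one of the two pairs. Its advantage in telling which pair was used is negligible.

This is bounded-key private-key functional encryption (Gorbunov et al., 2012; Ananth & Vaikuntanathan, 2019), made function-hiding by the transformation of Brakerski & Segev (2015). The sizes do not depend on the number of encryptions.

## 3. Framework

### 3.1. Problem Formulation

Each individual has a *record* $u\in\mathcal U=\{0,\dots,L-1\}$, where $L=2^\lambda$. Records are compared by an efficient base kernel $k_0$ with RKHS $\mathcal H_0$.

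An *encoding* consists of an efficient kernel $k$ on a set $\mathcal X$, a random string $W$, and a polynomial-time randomised map that uses $W$ to turn a record into a *row* in $\mathcal X$. A distribution $Q$ on records, fixed independently of $(\sigma,W)$, induces a *population* $P$ on rows. Thus $\mu_Q\in\mathcal H_0$ and $\mu_P\in\mathcal H$.

The *curator* receives $\sigma$ and $N$ independent rows from $P$, where $N$ is any polynomial. It outputs a circuit $g:\mathcal X\to\mathbb Q$, called the *release*. This covers weighted synthetic databases, noisy random features, neural networks, and every other format that can be evaluated efficiently. We measure accuracy by $\|g-\mu_P\|_\infty$ and by
$$\alpha=\sup_{y\in\mathcal X}\mathbb E|g(y)-\mu_P(y)|,\qquad \beta^2=\mathbb E\|g-\mu_P\|_{\mathcal H}^2 .$$
The *pointwise error* $\alpha$ is the weakest of these criteria, since $\alpha\le\mathbb E\|g-\mu_P\|_\infty\le\beta$. In lower bounds, $\alpha$ and $\beta^2$ are also averaged over $(\sigma,W)$.

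The *attacker* knows the population, in the sense that it holds $W$ and an independent sample from $Q$. It knows $N$ and may evaluate $g$ at points of $\mathcal X$. It has no other information about the database. Differential privacy is meant to protect against much better informed attackers than this one.

### 3.2. The Encoding

Fix a polynomial $m\ge\lambda$. Put $\kappa=1-1/m$, let $T$ be the least power of two with $T\ge2\lambda m$, and put $S=TL$.

Let $\mathcal F$ be the set of rational expansions $h=\sum_i c_ik_0(u_i,\cdot)$ with $\|h\|_{\mathcal H_0}\le1$ and description length at most a fixed polynomial. We choose this polynomial large enough for the expansions in Algorithm 2, which arise from exact linear algebra on at most $2m$ records.

For $s=aL+i\in\{0,\dots,S\}$ with $0\le i<L$, define
$$v_s(u)=\frac2T\big(a+\mathbf 1[u<i]\big)-1,\qquad C_{h,s}(u)=\kappa\,h(u)\,v_s(u).$$
As $s$ runs from $0$ to $S$, the function $C_{h,s}$ moves from $-\kappa h$ to $\kappa h$. The step from $s$ to $s+1$ changes its value only at the record $s\bmod L$.

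Rows will contain encryptions of records. The domain will also contain *probes*, which hold keys for the functions $C_{h,s}$. Decryption then gives the kernel value between a row and a probe. The intention is that a release can notice a step in $s$ only if the affected record is in the database.

The difficulty is that a kernel must also return the inner product of two probes, which depends on their positions $s$. So two probes cannot hide their positions, and yet the security argument needs two probes, because it bounds a second moment. We resolve this by using the fact that a release sees only one point at a time.

**Lemma 2.** *For every $n$ there is a polynomial-time randomised map $\mathrm{Code}_\omega:\{0,1\}^n\to\{0,1\}^{32n}$, with a uniformly random key $\omega$, such that:*

*(a) A codeword and its key determine the message. Any two distinct codewords under the same key determine both messages in polynomial time, without the key.*

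*(b) For every message $z$ and every $F:\{0,1\}^{32n}\to[-1,1]$ with average $\bar F$,*
$$\mathbb E_\omega\big|\,\mathbb E[F(\mathrm{Code}_\omega(z))\mid\omega]-\bar F\,\big|\le2^{1-2n}.$$

We can now define the encoding. The string $W$ consists of independent master keys $K_1,\dots,K_m$, a code key $\omega$, and the coins of a commitment $t$ to $(K_1,\dots,K_m,\omega)$. A row with record $u$, and a probe of type $(j,h,s)$, are respectively
$$\big(t,\ u,\ \mathrm{Enc}(K_1,u),\dots,\mathrm{Enc}(K_m,u)\big),\qquad \big(t,\ j,\ \mathrm{Key}(K_j,C_{h,s}),\ \mathrm{Code}_\omega(h,s)\big).$$
Here $h\in\mathcal F$. The circuits $C_{h,s}$ are padded to a common size and output reduced fractions. The domain $\mathcal X$ consists of all rows and probes that can be generated from any $W$, marked by type and padded to equal length.

**Proposition 3.** *There is an efficient kernel $k$ on $\mathcal X$ with the following properties, for points generated from the same $W$.*

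*(a) Rows $x,x'$ with records $u,u'$ satisfy $|k(x,x')-k_0(u,u')|\le1/m$.*

*(b) A row $x$ with record $u$ and a probe $y$ of type $(j,h,s)$ satisfy $k(x,y)=C_{h,s}(u)$.*

*(c) Probes $y,y'$ for distinct orthogonal functions $h,h'$ satisfy $k(y,y')=0$.*

By (a), the encoding preserves the geometry of the data up to any chosen inverse polynomial. By (b), $\mu_P(y)$ equals $-\kappa\langle\mu_Q,h\rangle$ at probes with $s=0$ and $+\kappa\langle\mu_Q,h\rangle$ at probes with $s=S$. When this number is large, an accurate release must change somewhere along the path.

## 4. Reconstruction of a Reduced Set

Fix $j$ and $h$. To *toss a coin at $s$*, the attacker draws a fresh probe $y$ of type $(j,h,s)$, clips $g(y)$ to $[-1,1]$, and draws a sign with that mean. Let $p(s)$ be the mean of this coin, given $\sigma$, $W$ and $g$. Algorithm 1 looks for a jump of $p$.

> **Algorithm 1** $\mathrm{Search}(j,h)$
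>
> **Input:** $W$, $N$, an inverse polynomial tolerance $\xi$, evaluation access to $g$
>
> 1. $B\leftarrow NT(1+\log_2S)$, $\theta\leftarrow\xi/(B+1)$. Put $[0,S)$ on a stack.
> 2. If the stack is empty, **return** $\bot$. Otherwise pop an interval $[s,s')$.
> 3. Estimate $p(s)$ and $p(s')$ from $\lceil32\lambda/\theta^2\rceil$ fresh coins each.
> 4. If the estimates differ by at most $\theta$, discard the interval and go to line 2.
> 5. If $s'=s+1$, **return** the record $s\bmod L$.
> 6. If $B$ intervals have already been split, **abort**.
> 7. Split the interval, push both halves, and go to line 2.

Call an attack *layered* if it proceeds in rounds $j=1,\dots,m$, where round $j$ makes polynomially many calls $\mathrm{Search}(j,h)$. The functions $h\in\mathcal F$ must be efficiently computed from the outputs of earlier rounds and from side information independent of $(\sigma,W)$.

**Proposition 4.** *Assume that one-way functions exist. For every efficient curator and every layered attack, except with negligible probability, each call $\mathrm{Search}(j,h)$ does one of the following:*

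*(a) it returns a record $u$ of the database with $h(u)\neq0$;*

*(b) it returns $\bot$, and the average of $|g(y)-\mu_P(y)|$ over probes of type $(j,h,s)$, with $s$ uniform in $\{0,S\}$, is at least $\kappa\langle\mu_Q,h\rangle-\xi$.*

The condition $h(u)\ne0$ lets the attacker ask for a *new* record, by choosing $h$ to vanish on those already found. Algorithm 2 does this repeatedly. We write $\Pi_J$ for the projection onto the span of $\{k_0(u,\cdot):u\in J\}$.

> **Algorithm 2** Reconstruction of a reduced set
>
> **Input:** $W$, $N$, $m$ independent draws from $Q$, evaluation access to $g$
>
> 1. $f\leftarrow$ empirical KME of the $m$ draws in $\mathcal H_0$; $J\leftarrow\emptyset$.
> 2. For $j=1,\dots,m$, perform lines 3 and 4.
> 3. $r\leftarrow f-\Pi_Jf$; $h\leftarrow r/\bar\rho$, where $\bar\rho$ is the least positive multiple of $1/m$ with $\bar\rho\ge\|r\|$.
> 4. Call $\mathrm{Search}(j,h)$ with $\xi=1/m$. If it returns a record, add it to $J$. Otherwise leave the loop.
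> 5. **Return** $J$ and weights $w$ with $\Pi_Jf=\sum_{u\in J}w_uk_0(u,\cdot)$.

**Theorem 5.** *Assume that one-way functions exist. Let $k_0$ be any efficient kernel on $\mathcal U$, let $m\ge\lambda$ be any polynomial, and use the encoding above. For every efficient curator and every $Q$, except with negligible probability, Algorithm 2 returns only records of the database, and either $|J|=m$ or*
$$\Big\|\mu_Q-\sum_{u\in J}w_uk_0(u,\cdot)\Big\|_{\mathcal H_0}\le\|g-\mu_P\|_\infty+7\sqrt{\lambda/m}.$$
*In both cases, $|J|\ge n_Q\big(\|g-\mu_P\|_\infty+7\sqrt{\lambda/m}\big)$.*

So an efficient release discloses at least as many records as the smallest reduced set of essentially the same accuracy. The encoding is fixed before $Q$, $N$ and the curator are chosen. Collecting more data therefore does not help. Obfuscating the release does not help either, because the attack only evaluates it.

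## 5. Release with a Publishable Subset

We now determine the worst-case number of disclosed rows, including under the weak criterion $\alpha$. Write a record as $u=(b,z)$, where $z$ consists of its last $\lceil\lambda/2\rceil$ bits. Encode the kernel $k_0(u,u')=\mathbf 1[b=b']$ with $m=\lambda$. Let $Q_G$ draw $b$ uniformly from $G$ values and $z$ uniformly and independently.

**Theorem 6.** *Assume that one-way functions exist. For this encoding and every polynomial $G$, there is a polynomial-time attack that lists at most $G$ records and has the following property. If an efficient curator has errors $\alpha,\beta$ on $Q_G$, then the expected number $R$ of distinct database records listed satisfies*
$$R\ge G\big(1-G\min\{\alpha,\beta^2\}-o(1)\big).$$

For small errors, the best choice of $G$ gives about $1/(4\alpha)$ or $1/(4\beta^2)$ records. The records cannot be guessed from the population, so this contradicts privacy even for very large $\varepsilon$.

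**Corollary 7.** *In the setting of Theorem 6, let an efficient curator be $(\varepsilon,\delta)$-private with $M$ published rows, where $\varepsilon\le\lambda/4$ and $N\delta\to0$. Then on $Q_{2M+1}$,*
$$\min\{\alpha,\beta^2\}\ge\frac{1-o(1)}{4M+1}.$$

With no published rows, the curator thus does essentially no better than releasing the zero function. In contrast, the mechanism of Hall et al. (2013) has $\alpha=O\big(N^{-1/2}+\sqrt{\ln(1/\delta)}/(\varepsilon N)\big)$ on the same kernel when $\varepsilon<1$. The obstacle is purely computational. It also shows that the random features required by the second algorithm of Balog et al. need not exist.

**Corollary 8.** *In the setting of Theorem 6, no efficient algorithm samples vector-valued circuits $\Phi$ of polynomially bounded norm such that $|\mathbb E\,\Phi(x)^{\!\top}\Phi(y)-k(x,y)|\le0.9$ for all $x,y\in\mathcal X$.*

Algorithm 3 matches Corollary 7 for every kernel. Lines 1 and 2 are the first algorithm of Balog et al. Line 3 uses each public row to estimate the part of the embedding that the preceding public rows fail to span. Only kernel evaluations and linear algebra are needed.

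> **Algorithm 3** Private release with a publishable subset
>
> **Input:** public rows $z_1,\dots,z_M$, $n=N-M$ private rows with empirical KME $\hat\mu$, parameters $\varepsilon,\delta\in(0,1)$
>
> 1. $\Pi_i\leftarrow$ projection onto the span of $k(z_1,\cdot),\dots,k(z_i,\cdot)$, with $\Pi_0=0$.
> 2. $\bar\mu\leftarrow\Pi_M\hat\mu+\zeta$, where $\zeta$ is isotropic Gaussian on the range of $\Pi_M$, with variance $\tau^2=9\ln(1.25/\delta)/(n\varepsilon)^2$ per coordinate.
> 3. $\tilde\mu\leftarrow\frac1M\sum_{i=1}^M\big[\Pi_{i-1}\bar\mu+(I-\Pi_{i-1})k(z_i,\cdot)\big]$.
> 4. **Return** the public rows with weights $w$ such that $\tilde\mu=\sum_iw_ik(z_i,\cdot)$.

**Theorem 9.** *For every kernel, Algorithm 3 is $(\varepsilon,\delta)$-private with $M$ published rows. If all rows are independent draws from $P$, then $\tilde\mu$ is unbiased, and for every $h$ in the unit ball of $\mathcal H$,*
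$$\mathbb E\langle\tilde\mu-\mu_P,h\rangle^2\le\frac1{M^2}+\frac1n+\tau^2,\qquad \mathbb E\|\tilde\mu-\mu_P\|^2_{\mathcal H}\le\frac1M+\frac1n+M\tau^2 .$$

Fix $\varepsilon\in(0,1)$, let $\delta=N^{-2}$, and let $1\le M\le N/2$. Estimating the mixing weight of two orthogonal points already costs $\Omega(N^{-1/2})$ without privacy. Hence, if one-way functions exist, the optimal worst-case errors of efficient private release over all efficient kernels are
$$\alpha=\Theta\big(M^{-1}+N^{-1/2}\big),\qquad\beta=\Theta\big(M^{-1/2}\big).$$
The second rate is already attained by weighting the public rows uniformly. So the fixed proportion of public rows in Proposition 6 of Balog et al. is necessary for the rate $N^{-1/2}$ in RKHS norm. For estimating any individual statistic in the RKHS, the private rows give a quadratic improvement, and $\sqrt N$ public rows suffice.

## 6. Role of the Assumptions

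Membership in our domain $\mathcal X$ is an NP statement, and it need not be efficiently decidable. Since the attacks never leave $\mathcal X$, a standard tool removes this restriction.

A *non-interactive zero-knowledge proof system* for NP uses a public reference string. We require that valid proofs are accepted and that, except with negligible probability over the string, no false statement has an accepting proof. We also require a simulator that generates the string with a trapdoor and then produces proofs without witnesses. Simulation must be computationally indistinguishable from reality for polynomially many adaptively chosen true statements. Such systems follow, for example, from the decisional linear assumption (Groth et al., 2012).

**Proposition 10.** *If such a proof system also exists, all the results above hold with $\mathcal X=\{0,1\}^d$.*

One-way functions themselves cannot be dispensed with. Call a population *efficiently samplable* if $(\sigma,W)$, and rows given $(\sigma,W)$, can be sampled in polynomial time.

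**Theorem 11.** *Suppose that one-way functions do not exist. For every efficiently samplable population and every polynomial $m$, there are a polynomial $N$ and an efficient curator with the following property for infinitely many $\lambda$. The curator outputs $m$ synthetic rows $Z$ such that $(\sigma,W,D,Z)$ is within total variation distance $1/m$ of $(\sigma,W,D,Z')$, where $Z'$ is a fresh sample from the population.*

*Consequently, one-way functions exist if and only if there are an efficient kernel and an efficiently samplable population such that:*

*(i) no database record can be guessed from $(\sigma,W)$ with non-negligible probability;*

*(ii) some attack outputs a database record with probability at least $1/3$, against every efficient curator and at every sufficiently large $\lambda$ at which that curator has $\alpha\le1/2$.*

## 7. Related Work

Efficient private release is known for kernels with special structure, for example through random features (Rahimi & Recht, 2007; Wagner et al., 2023) or explicit expansions (Ding et al., 2026). The projection mechanism (Nikolov et al., 2013) applies to every kernel on a finite domain, but it takes time polynomial in $|\mathcal X|$. Balcan et al. (2006) showed that feature maps cannot be built from black-box access to a kernel alone. Corollary 8 allows access to its code. Fortnow & Grochow (2011) studied the related question of efficient invariants for equivalence relations.

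Dwork et al. (2009) connected the hardness of private release to traitor tracing. The closest predecessor of our lower bounds is Kowalczyk et al. (2018), who showed from one-way functions that general families of efficient queries cannot be released privately and efficiently. We take from them the use of two-key functional encryption and the second-moment argument. Their queries are not required to form a kernel, so the conflict resolved by Lemma 2 does not arise there. Bun & Zhandry (2016) and Bun et al. (2024) proved hardness of private learning under much stronger assumptions. We follow the former in certifying data points with zero-knowledge proofs.

Several other ingredients are borrowed. Tracing along a path appears in Boneh et al. (2006), and recovering an identity by binary search in Boyle et al. (2014) and Nishimaki et al. (2016). Our feature vectors use the binary tree of Dwork et al. (2010) and Chan et al. (2011). Lemma 2 is in the spirit of leakage-resilient storage (Davì et al., 2010). The choice of $h$ in Algorithm 2 is the fooling function of optimal quadrature (Novak & Woźniakowski, 2008). The idea behind Theorem 11 is universal extrapolation (Impagliazzo & Levin, 1990).

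Brown et al. (2021) and Attias et al. (2024) showed that accurate learning can require memorising data. Their results are information-theoretic and concern samples that are small relative to the problem. Ours hold for every polynomial sample size.

Bassily et al. (2020) showed that about $1/\alpha$ public samples suffice for releasing classes of bounded VC dimension. Livni et al. (2024) studied privacy notions with adaptively chosen exceptions. The correction in Algorithm 3 is a sequential form of the control functionals of Oates et al. (2017).

## 8. Discussion

Being able to evaluate a kernel is not enough for efficient private release. In the worst case the curator has to disclose a reduced set, and reweighting public rows is an optimal way of doing so, up to constant factors.

Our encodings are artificial. They say nothing against the Gaussian kernel on vectors given in the usual way, which has random features. They do show that efficient private release depends on how the data is presented, and cannot be deduced from approximate kernel values on the data alone. Our accuracy criteria also cover all of $\mathcal X$, including points that are atypical for the population, as any guarantee in RKHS norm does.

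Two questions remain open. One is whether a kernel in practical use forces disclosure. The other is whether Proposition 10 follows from one-way functions alone.

## Appendix A. Proofs

### A.1. The Encoding: Code

**Proof of Lemma 2.** Put $\ell=4n$. Identify strings of $\ell$ and $4\ell$ bits with the fields $\mathbb F_0$ and $\mathbb F_1$ of sizes $2^\ell$ and $2^{4\ell}$. The key is $\omega=(\gamma_1,\eta_1)\in\mathbb F_1^2$, and we read the first $2\ell$ bits of $\gamma_1$ as a pair $(\gamma_0,\eta_0)\in\mathbb F_0^2$.

To encode a message $z$, padded to $\ell$ bits, draw $\rho\in\mathbb F_0$ and $\nu\in\{0,1\}^{2\ell}$ uniformly, and set
$$r=(\rho,\ z+\gamma_0\rho+\eta_0,\ \nu)\in\mathbb F_1,\qquad\mathrm{Code}_\omega(z)=(r,\ \gamma_1r+\eta_1).$$

(a) Given $\gamma_1$, the string $r$ determines $z$. Two distinct codewords under one key are distinct points of a line, so they determine its slope $\gamma_1$.

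(b) Write $F(r,c)=F_1(r)+F_2(r,c)$, where $F_1(r)$ is the average of $F(r,\cdot)$. For each fixed pair $\pi\in\mathbb F_0^2$, let $\mathcal R_\pi$ be the set of $2^{3\ell}$ strings $r$ obtained by using $\pi$ in place of $(\gamma_0,\eta_0)$. Let $Y_\pi$ be the average of $F_2(r,\gamma_1r+\eta_1)$ over $r\in\mathcal R_\pi$.

For uniform $\omega$, the values $\gamma_1r+\eta_1$ are uniform and pairwise independent. The terms of $Y_\pi$ are therefore centred and uncorrelated, with variance at most $1$. Hence $\mathbb EY_\pi^2\le2^{-3\ell}$, and
$$\mathbb EY_{(\gamma_0,\eta_0)}^2\le\sum_\pi\mathbb EY_\pi^2\le2^{-\ell}.$$

The contribution of $F_1$ is the average over $\rho$ of $\mathbb E_\nu F_1(\rho,z+\gamma_0\rho+\eta_0,\nu)$. These $2^\ell$ terms are pairwise independent, so their average has mean $\bar F$ and variance at most $2^{-\ell}$. The total expected deviation is at most $2\cdot2^{-\ell/2}=2^{1-2n}$. ∎

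### A.2. The Encoding: Kernel

Let $n_0\ge\lambda$ be the common length of the descriptions of pairs $(h,s)$.

We first remove decryption errors, following Dwork et al. (2004). Run $q=8(n_0+5\lambda)$ independent copies of the encryption scheme and decrypt by majority. For large $\lambda$, the error probability for fixed $(h,s,u)$ is at most $e^{-q/8}$.

Next, add to $\sigma$ three independent uniform strings, one for each of Setup, Enc and Key. At each invocation, obtain the coins by expanding a fresh $\lambda$-bit seed pseudorandomly and XORing the result with the corresponding string. For fixed seeds these coins are uniform over the choice of $\sigma$. A union bound over the $2^{n_0+4\lambda}$ choices of three seeds and $(h,s,u)$ shows that decryption never errs, except for a $2^{-\lambda}$ fraction of $\sigma$.

Security is preserved: replace the pseudorandom coins by uniform ones, and then treat the copies one at a time. We use this scheme throughout. Call $\sigma$ *good* if decryption never errs and commitments determine their messages. All but a negligible fraction of $\sigma$ are good.

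**Proof of Proposition 3.** Fix a good $\sigma$. Take orthonormal vectors $e_*$ and $e_I$, where $I$ ranges over the dyadic intervals strictly contained in $[0,L)$. Each record lies in exactly $\lambda$ of these intervals.

For $0\le i<L$, the binary expansion of $i$ gives a partition $\mathcal D(i)$ of $[0,i)$ into at most $\lambda$ such intervals. For $s=aL+i$, put
$$\phi(u)=\sqrt\kappa\,e_*+\frac1{\sqrt{\lambda m}}\sum_{I\ni u}e_I,\qquad \psi(s)=\sqrt\kappa\Big(\frac{2a}T-1\Big)e_*+\frac{2\kappa\sqrt{\lambda m}}T\sum_{I\in\mathcal D(i)}e_I .$$
Direct calculation gives
$$\|\phi(u)\|=1,\qquad\langle\phi(u),\phi(u')\rangle\in[\kappa,1],\qquad\langle\phi(u),\psi(s)\rangle=\kappa v_s(u),$$
and $\|\psi(s)\|^2\le\kappa+4\lambda^2m/T^2\le1$. All inner products among these vectors are rational and computable in polynomial time.

Place points with different commitments $t$ in orthogonal spaces. For a fixed $t$, the keys $K_j$ and $\omega$ are determined, so the codeword $c$ of a probe determines its pair $(h,s)$. Assign to rows and probes, respectively, the unit vectors
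$$k_0(u,\cdot)\otimes\phi(u),\qquad h\otimes\psi(s)+\sqrt{1-\|h\|^2\|\psi(s)\|^2}\;e_c ,$$
where the $e_c$ are further orthonormal vectors. Let $k$ be the inner product of these features. It is a normalised kernel, and (a)–(c) follow from the formulas above.

It remains to compute $k$.

- If the commitments differ, the value is $0$.
- For two rows, it is $k_0(u,u')\langle\phi(u),\phi(u')\rangle$, and the records are visible.
- For a row and a probe with index $j$, decrypt the row's $j$th ciphertext with the probe's key.
- For two probes with the same codeword, the value is $1$.
- For two probes with different codewords, recover $(h,s)$ and $(h',s')$ by Lemma 2(a), and return $\langle h,h'\rangle\langle\psi(s),\psi(s')\rangle$. ∎

### A.3. Algorithm 1 (Search): Correctness

**Proof of Proposition 4.** A call tests at most $2B+1$ intervals. By Hoeffding's inequality, each estimate is within $\theta/4$ of its mean except with probability $2e^{-\lambda}$. So, except with negligible probability, all estimated differences are accurate to within $\theta/2$. The same holds in the modified experiments below.

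Suppose a call returns $\bot$. Its discarded intervals partition $[0,S)$, and there are at most $B+1$ of them. Across each one, $p$ changes by at most $3\theta/2$. Hence $|p(S)-p(0)|\le2\xi$. The true values at the two ends are $\pm\kappa\langle\mu_Q,h\rangle\in[-1,1]$, and clipping does not increase the error. This gives the bound in (b).

Let Bad be the event that some call aborts, or returns a record that is not a database record with $h(u)\ne0$. It remains to show that Bad has negligible probability.

Fix the records $u_1,\dots,u_N$ and the side information that maximise this probability, and give them to the distinguishers below as advice. The whole experiment, including the test for Bad, is then efficient. The curator and its release are circuits, so they can also be run on strings outside $\mathcal X$.

*Step 1: remove the commitment.* Replace $t$ by a commitment to zeros, leaving everything else unchanged. The coins of the commitment are used nowhere else. By the hiding property, $\mathbb P[\mathrm{Bad}]$ changes negligibly.

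*Step 2: remove the codewords.* Now $\sigma$, $t$, the master keys, the rows and $g$ are jointly independent of $\omega$. Condition on them. For each type $(j,h,s)$, let $F(c)$ be the mean of the clipped value of $g$ at
$$\big(t,\ j,\ \mathrm{Key}(K_j,C_{h,s}),\ c\big),$$
averaged over key generation. A coin of this type has mean $\mathbb E[F(\mathrm{Code}_\omega(h,s))\mid\omega]$. If each codeword is replaced by a fresh uniform string, the mean becomes $\bar F$.

There are at most $m2^{n_0}$ types. By Lemma 2(b), the largest change in mean over all types has expectation at most $2m2^{-n_0}$. The course of the attack depends on $\omega$ only through polynomially many coins. Coupling these coins shows that the replacement changes $\mathbb P[\mathrm{Bad}]$ negligibly. From now on, $p$ refers to the experiment with uniform strings.

*Step 3: there are no jumps away from the records.* Consider a call $\mathrm{Search}(j,h)$. Say that a dyadic interval $[s,s')\subseteq[0,S)$ is *occupied* if it contains an integer congruent modulo $L$ to some $u_n$ with $h(u_n)\ne0$. There are at most $NT$ occupied intervals at each depth, and so at most $B$ in total.

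Call an unoccupied interval *exposed* if it is the root or a child of an occupied interval. There are at most $2B+1$ exposed intervals, and they can be listed efficiently from $h$ and the records. For each of them,
$$C_{h,s}(u_n)=C_{h,s'}(u_n)\quad\text{for all }n. \tag{1}$$

Fix the index of the call and the index of an exposed interval $[s,s')$ in this list. If that call or interval does not exist, use $h=0$ and $s=s'=0$. Consider the following adversary against the $j$th encryption scheme.

1. It generates the other master keys itself and obtains encryptions of $u_1,\dots,u_N$ under $K_j$.
2. It assembles the rows and runs the curator.
3. It runs rounds $1,\dots,j-1$ of the attack, which need no keys from the $j$th scheme. It then computes $h$, $s$ and $s'$.
4. It obtains two keys, each for $C_{h,s}$ or $C_{h,s'}$, tosses one coin with each, and outputs the product.

Given the master keys and everything before the last step, the two coins are independent. Depending on which keys are supplied, the expected output is therefore $\mathbb E\,p(s)^2$, $\mathbb E\,p(s)p(s')$ or $\mathbb E\,p(s')^2$. By (1) and two-key security, these three numbers differ negligibly. Hence
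$$\mathbb E\big(p(s')-p(s)\big)^2=\mathbb E\,p(s)^2-2\,\mathbb E\,p(s)p(s')+\mathbb E\,p(s')^2$$
is negligible. The bound is uniform over the indices, since the worst ones can be given as advice.

By Markov's inequality and a union bound, except with negligible probability, $|p(s')-p(s)|\le\theta/2$ for every exposed interval of every call. Every exposed interval that is tested is then discarded. By induction on depth, only occupied intervals are split or returned. So no call aborts, and every returned record is some $u_n$ with $h(u_n)\ne0$. ∎

### A.4. Algorithm 2 (Reduced Set): Accuracy

**Proof of Theorem 5.** Let $\Delta=\|f-\mu_Q\|$. We have $\mathbb E\Delta\le m^{-1/2}$, and changing one draw changes $\Delta$ by at most $2/m$. By McDiarmid's inequality, $\Delta\le2\sqrt{\lambda/m}$ except with probability $e^{-\lambda/2}$.

Algorithm 2 is layered, so we may assume the conclusion of Proposition 4. In every round $\|h\|\le1$, and $h$ is orthogonal to $k_0(u,\cdot)$ for all $u\in J$. Thus $h$ vanishes on $J$, and every returned record is a new database record. If all $m$ calls return a record, then $|J|=m$.

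Otherwise the last call returns $\bot$. Put $e=\|g-\mu_P\|_\infty$ and $\rho=\|f-\Pi_Jf\|$. Proposition 4(b) gives $\kappa\langle\mu_Q,h\rangle\le e+1/m$. Since $|\langle\mu_Q,h\rangle|\le1$, it follows that $\langle\mu_Q,h\rangle\le e+2/m$. On the other hand,
$$\langle\mu_Q,h\rangle\ge\langle f,h\rangle-\Delta=\rho^2/\bar\rho-\Delta\ge\rho-1/m-\Delta .$$
Therefore
$$\|\mu_Q-\Pi_Jf\|\le\rho+\Delta\le e+3/m+2\Delta\le e+7\sqrt{\lambda/m}.$$
In this case the bound on $|J|$ follows from the definition of $n_Q$. When $|J|=m$, it follows from $n_Q(m^{-1/2})\le m$. ∎

### A.5. Publishable Subset: Lower Bounds

**Proof of Theorem 6.** For each of the $G$ values of $b$, let $h_b=k_0((b,0),\cdot)$. These functions are orthonormal, have disjoint supports, and satisfy $\langle\mu_{Q_G},h_b\rangle=1/G$. The attack calls $\mathrm{Search}(1,h_b)$ for every $b$, with $\xi=1/(\lambda G)$.

By Proposition 4, except with negligible probability, each call either returns a database record from its own group, or returns $\bot$. In the latter case the average error on the corresponding end probes is at least $(1-2/\lambda)/G$. The expected number of such calls is at least $G-R-o(1)$.

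Given $(\sigma,W)$, a fresh probe is independent of $g$. So for each group, the expected average error on its end probes is at most $\alpha$. Summing over groups gives
$$G\alpha\ge(G-R-o(1))(1-2/\lambda)/G.$$

For each call returning $\bot$, we can also choose one probe $y_b$ for $h_b$ at which the error is at least $(1-2/\lambda)/G$. The functions $k(y_b,\cdot)$ are orthonormal by Proposition 3(c). Bessel's inequality gives
$$\beta^2\ge(G-R-o(1))(1-2/\lambda)^2/G^2.$$
Rearranging the two inequalities proves the theorem. ∎

**Proof of Corollary 7.** Fix $n$, and let $D'$ be $D$ with row $n$ replaced by an independent row. Condition on $\sigma$, $W$, $D$, $D'$ and the attack's random bits. Apply Definition 1 to the set $E$ of releases from which the attack lists $u_n$, and then average.

When the curator is run on $D'$, the list is independent of $u_n$. Hence
$$\mathbb P[u_n\text{ is listed},\ n\notin V_D]\le e^\varepsilon G2^{-\lambda/2}+\delta .$$
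The first term is negligible for $\varepsilon\le\lambda/4$. Summing over $n$ gives $R\le M+N\delta+o(1)=M+o(1)$. With $G=2M+1$, Theorem 6 yields
$$\min\{\alpha,\beta^2\}\ge(1-o(1))\frac{M+1}{(2M+1)^2}\ge\frac{1-o(1)}{4M+1}.\qquad∎$$

**Proof of Corollary 8.** Suppose such a sampler exists, with polynomial norm bound $\Lambda\ge1$. Concatenate $q=\lceil\lambda\Lambda^4\rceil$ independent copies and divide by $\sqrt q$. The new map $\Phi$ has norm at most $\Lambda$ and satisfies
$$\mathbb E|\Phi(x)^{\!\top}\Phi(y)-k(x,y)|\le0.9+\lambda^{-1/2}.$$

Take $N=q$. Privatise $\frac1N\sum_n\Phi(x_n)$ by the Gaussian mechanism with $\varepsilon=1/2$ and $\delta=N^{-2}$, and release its inner product with $\Phi(\cdot)$. At any point, the noise contributes $O(\Lambda^2\sqrt{\ln N}/N)=o(1)$ to the error, and sampling contributes at most $N^{-1/2}$. So $\alpha\le0.9+o(1)$, which contradicts Corollary 7 with $M=0$. ∎

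### A.6. Algorithm 3 (Publishable Subset): Privacy and Accuracy

**Proof of Theorem 9.** Changing a private row moves $\Pi_M\hat\mu$ by at most $2/n$. So line 2 is the Gaussian mechanism in an orthonormal basis determined by the public rows. The remaining lines are post-processing.

Put $A=\frac1M\sum_i\Pi_{i-1}$, an operator of norm at most $1$. Define
$$r_i=(I-\Pi_{i-1})k(z_i,\cdot),\qquad d_i=r_i-(I-\Pi_{i-1})\mu_P.$$
Then
$$\tilde\mu-\mu_P=A(\hat\mu-\mu_P)+A\zeta+\frac1M\sum_{i=1}^Md_i .$$
Given the public rows, the first two terms are independent and centred. Moreover $d_i=r_i-\mathbb E[r_i\mid z_1,\dots,z_{i-1}]$, so the $d_i$ are martingale differences. Hence $\tilde\mu$ is unbiased and the three terms are uncorrelated.

Tested against $h$, the first two terms have second moments at most $1/n$ and $\tau^2$. The $r_i$ are Gram–Schmidt residuals, so they are mutually orthogonal and have norm at most $1$. By Bessel's inequality,
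$$\mathbb E\Big\langle\sum_id_i,h\Big\rangle^2=\sum_i\mathbb E\langle d_i,h\rangle^2\le\mathbb E\sum_i\langle r_i,h\rangle^2\le\|h\|^2\le1 .$$
This proves the first bound. For the second, the expected squared norms of the three terms are at most $1/n$, $M\tau^2$ and $M^{-2}\sum_i\mathbb E\|r_i\|^2\le1/M$. ∎

### A.7. Role of the Assumptions

**Proof of Proposition 10.** Add a reference string to $\sigma$, and append to every row and probe a proof that it belongs to the old domain. The witness consists of the coins used to generate $W$ and the point. Except with negligible probability over $\sigma$, every string with an accepting proof contains a point of the old domain. Give it the feature vector of that point. Give every other string its own unit vector, orthogonal to all the rest. This defines an efficient kernel on all strings of the new length, and Proposition 3 still holds.

In the proof of Proposition 4, first replace the reference string and all proofs by simulated ones. This changes $\mathbb P[\mathrm{Bad}]$ negligibly, and the coins of the commitment are then used nowhere else. Steps 1–3 go through as before. In Step 2 we also condition on the trapdoor and let $F$ average over the simulated proof. In Step 3 the adversary holds the trapdoor. The remaining proofs use only Propositions 3 and 4. ∎

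**Proof of Theorem 11.** We use the following theorem of Impagliazzo & Luby (1989). If one-way functions do not exist, then for every polynomial-time function $F$ and polynomial $q$ there is an efficient algorithm $\mathcal I$ such that, for infinitely many $\lambda$ and uniform $r$, the pairs $(r,F(r))$ and $(\mathcal I(F(r)),F(r))$ are within total variation distance $1/q$.

Let $\Theta=(\sigma,W)$ have length at most $v$. Given $\Theta$, let $Y_1,Y_2,\dots$ be independent blocks of $m$ rows. The conditional mutual informations
$$I(\Theta;Y_j\mid Y_{<j})=H(Y_j\mid Y_{<j})-H(Y_1\mid\Theta)$$
are non-increasing in $j$ by exchangeability, and they sum to at most $v$. Put $j=2vm^2$ and $D=Y_{<j}$. Then $I(\Theta;Y_j\mid D)\le1/(2m^2)$.

Let $Z^*$ be drawn from the law of $Y_j$ given $D$ alone. By Pinsker's inequality, $(\Theta,D,Z^*)$ is within $1/(2m)$ of $(\Theta,D,Y_j)$.

Now let $F$ map the coins that generate $\Theta$ and $D$ to $D$, and take $q=2m$. The curator runs $\mathcal I$ on $D$, reads off a population $\Theta'$, and draws $Z$ from it. With an exact inverter, $Z$ would have the law of $Z^*$. The total distance is therefore at most $1/m$, which proves the first claim.

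For the equivalence, Theorem 6 with $G=1$ gives (i) and (ii) when one-way functions exist. If they do not exist, take $m=100$ and release the clipped empirical KME of $Z$. For infinitely many $\lambda$, this release has $\alpha\le m^{-1/2}+2/m+o(1)<1/2$. A fresh sample $Z'$ can be simulated from $\Theta$ alone. So under (i), any attack outputs a database record with probability at most $1/m+o(1)$, and (ii) fails. ∎
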